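\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\Post}{\mathrm{Post}}
\newcommand{\Sched}{\mathrm{Sched}}
\newcommand{\Plan}{\mathrm{Plan}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\promax}{\textsc{ProMax}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Limits of Fixed Prices for Profit Maximization over Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the profit maximization problem of Lu and Lakshmanan, a company seeds a Linear Threshold cascade and quotes one fixed price to each user. They show that this way of selling is truthful. We ask how much more revenue other truthful mechanisms can earn from the same seeds, assuming independent valuations whose densities on $[0,1]$ are bounded below by a constant. Our benchmark is the best \emph{planned campaign}, which may collect bids and make its offers depend on time, but commits to them before the cascade starts.
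On directed networks with $n$ users and $k$ seeds, the worst-case gain over the best fixed prices is $\Theta(\sqrt{n/k})$. Time-varying prices alone gain $\Theta(1+\log(n/k))$.
Our main result concerns networks whose weights are normalized symmetric interaction counts. There the worst-case gain is only $\Theta(1+\log\rho)$, where $\rho$ bounds the ratio between the normalizing factors of any two users. For undirected graphs with inverse-degree weights, the gain is therefore at most logarithmic in the maximum degree, and it is constant if the graph is regular. The proof bounds what a reversible random walk can collect from a known random scenery before it first meets itself.
\end{abstract}

\section{Introduction}\label{sec:intro}

A viral marketing campaign introduces a product to a few people and relies on them to pass it on~\cite{domingos01}. Kempe et al.~\cite{kempe03} turned the choice of these \emph{seeds} into the influence maximization problem. Lu and Lakshmanan~\cite{lu12} added money to it. In their Linear Threshold model with user Valuations (LT-V), an influenced user buys only if her price is at most her private valuation, and only buyers exert influence. Their \emph{profit maximization} problem (\promax{}) asks for the best seed set and price vector.

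This formulation fixes the selling mechanism before any optimization begins. A user's price depends neither on the time at which she is reached nor on anything that other users report. Lu and Lakshmanan justify the choice by casting it as a ``virtual mechanism'' and proving it truthful. But many mechanisms are truthful. If others earn far more, then even an exact algorithm for \promax{} misses most of the available revenue.

We determine how far the virtual mechanism can be improved. A \emph{planned campaign} is any truthful mechanism that gathers bids before the launch and then commits, for every user and time step, to whether she gets the product if she is influenced at that step. Pre-order auctions are planned campaigns. So are \emph{price schedules}, such as early-bird discounts, which use no bids. We compare their revenue with that of the best price vector for the same $k$ seeds, so that both sides pay the same acquisition cost. Valuations are independent, with densities on $[0,1]$ bounded below by a constant. This covers the uniform distribution used in~\cite{lu12}, and also their normal distribution once it is conditioned on $[0,1]$.

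The answer depends on whether influence is mutual. Call a network \emph{reciprocal} if its weights have the form $w_{u,v}=A_{u,v}/N_v$ with $A$ symmetric, and let $\rho=\max_vN_v/\min_vN_v$. The co-authorship weights of~\cite{lu12} have this form, as do inverse-degree weights on an undirected graph. Table~\ref{tab:results} lists our results. Its last row shows what happens without commitment.

\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|}
\hline
\textbf{The company may use} & \textbf{All networks} & \textbf{Reciprocal networks}\\ \hline\hline
a price schedule & $\Theta(1+\log(n/k))$ & $\Theta(1+\log\rho)$\\ \hline
any planned campaign & $\Theta(\sqrt{n/k})$ & $\Theta(1+\log\rho)$\\ \hline
prices that react to the cascade & $\Theta(n/k)$ & not studied\\ \hline
\end{tabular}
\caption{Worst-case ratio of revenue to that of the best fixed prices, with $n$ users and the same $k$ seeds. The lower bounds use uniform valuations. Those for reciprocal networks use unequal integer counts $A_{u,v}$.}
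\label{tab:results}
\end{table}

The $\sqrt n$ gain appears already on a path, where bids let the company exploit the fluctuations of a long sum of valuations. One might expect the same wherever cascades are long, and cascades on undirected graphs can be long: one seed in the complete graph reaches $\Theta(\sqrt n)$ users when the product is free. Our main theorem rules this out. On a reciprocal network, the fluctuations average out over the many ways in which a cascade can unfold. The prices that certify this are simple. They charge the users whose $N_v$ lies in one dyadic range and give the product to everyone else.

\paragraph{Road-map.}
Sec.~\ref{sec:bgd} reviews the LT-V model and earlier work. Sec.~\ref{sec:model} defines the benchmarks and relates them to weighted paths. Secs.~\ref{sec:directed} and~\ref{sec:recip} treat directed and reciprocal networks. Sec.~\ref{sec:discuss} gives the consequences for profit and some open questions.

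\section{Background and Related Work}\label{sec:bgd}

Lu and Lakshmanan~\cite{lu12} showed that profit is submodular in the seed set when prices are fixed, and proposed greedy algorithms. Later work, such as Tang et al.~\cite{tang18} and Harshaw et al.~\cite{harshaw19}, gave further guarantees for maximizing a submodular benefit minus a seeding cost. These results concern the choice of seeds, whereas we vary the way of selling.

\paragraph{The LT-V Model.}
The network is a directed graph $G=(V,E)$ with $n$ users and weights $w_{u,v}\ge0$, where $\sum_uw_{u,v}\le1$ for every $v$. User $u$ has a threshold, uniform on $[0,1]$, and a valuation $v_u\in[0,1]$ with distribution function $F_u$ and density $f_u$. All these variables are independent. The seeds $S$ are \emph{influenced} at time $0$. Any other user is influenced at the first step at which the weight from in-neighbors who adopted earlier reaches her threshold. She then has one chance to \emph{adopt}, which she takes if her price $p_u$ is at most $v_u$. Profit is expected revenue minus an acquisition cost $c_a|S|$.

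\paragraph{Pricing in Networks.}
The closest earlier result is by Arthur et al.~\cite{arthur09}. For a given seed set on an undirected graph, they showed that non-adaptive prices are within a constant factor of adaptive ones. They assume that one recommendation always makes a user accept a free offer, which fails under LT-V, and they do not consider bids. Giving the product to some users and charging the others is the influence-and-exploit idea of Hartline et al.~\cite{hartline08}, whose seller can approach any user directly. Haghpanah et al.~\cite{haghpanah11} studied optimal auctions with network externalities, and Feldman et al.~\cite{feldman13} studied posted prices for public goods. Neither model has a cascade.

Chawla et al.~\cite{chawla10} compared posted prices with optimal mechanisms under matroid and related constraints. Like them, we start from Myerson's virtual valuations~\cite{myerson81}. The square-root growth of optimal revenue is familiar from public goods~\cite{mailath90,hellwig03}, and our path example is an instance of it.

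\paragraph{Random Walks.}
We use the standard decomposition of a walk along its loop erasure~\cite{lawler10} and Dudley's entropy bound~\cite{vershynin18}. Counting collisions by second moments is also standard; see Kim et al.~\cite{kim10}. Recent papers~\cite{bencs26,dozier26} bound the \emph{time} until a non-backtracking walk meets itself. We need instead to bound the \emph{reward} that a reversible walk collects before that time. The quantity in Lemma~\ref{lem:bubble} is an analogue of the bubble diagram for self-avoiding walks~\cite{madras93}.

\section{Planned Campaigns and Their Properties}\label{sec:model}

\subsection{Model and Problem Definition}

Fix a seed set $S$ of size $k\ge1$. We assume throughout that $f_u\ge\lambda$ on $[0,1]$ for all $u$, where $\lambda\in(0,1]$. Uniform valuations have $\lambda=1$. The letter $C$ denotes absolute constants.

Let $\Post(S)$ be the largest expected revenue of a price vector. A \emph{price schedule} fixes in advance the price $p_u(t)$ that $u$ is quoted if she is influenced at time $t$. Let $\Sched(S)$ be the largest expected revenue of a schedule.

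\begin{definition}[Planned campaign]
Before time $0$, each user reports a number in $[0,1]$, knowing her own valuation but no thresholds. From the reports and its own coins, the company computes a set $O\subseteq V\times\{0,1,\dots\}$. A user $u$ influenced at time $t$ adopts if and only if $(u,t)\in O$. Payments may depend on the reports and the outcome. A user's utility is her valuation if she adopts, minus her payment. Honest reporting must be a Bayes--Nash equilibrium that gives every user nonnegative expected utility at every valuation. We write $\Plan(S)$ for the supremum of the expected revenue of such campaigns.
\end{definition}

A schedule is a planned campaign, because a user's report does not affect when she is influenced. Hence $\Post(S)\le\Sched(S)\le\Plan(S)$.

Let $\varphi_u=v_u-(1-F_u(v_u))/f_u(v_u)$ be the \emph{virtual valuation} of $u$. These variables are independent, with $\E\varphi_u=0$ and $|\varphi_u|\le1/\lambda$. We use two facts due to Myerson~\cite{myerson81}. First, under the incentive conditions above, expected revenue is at most the expected sum of $\varphi_u$ over the adopters. Second, if a deterministic allocation is monotone in each user's report, then charging each adopter the infimum of her winning reports makes honesty a dominant strategy and attains this bound.

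\subsection{Routes and Cuts}

Edges into seeds have no effect on the cascade, so we ignore them until Sec.~\ref{sec:recip}. The weight of a walk is the product of its edge weights, and the weight of a family of walks is the sum of their weights. A \emph{route} is a simple directed path, possibly of length $0$, whose first node is its only seed.

For a family $\D$ of routes that is closed under prefixes, let $ap_\D(u)$ be the weight of its routes that end at $u$. Let $a(u)$ be the weight of all routes that end at $u$. For $B\subseteq V$, the \emph{cut} of $B$ is the family of routes that meet $B$ at their last node and nowhere else. Let $\Gamma$ be the largest weight of a cut. A family is \emph{prefix-free} if no member is a proper prefix of another. Let $\Lambda$ be the largest weight of a prefix-free family of routes. Taking $B=S$ shows that $k\le\Gamma\le\Lambda$.

We use the live-edge view of~\cite{kempe03}. Each non-seed $v$ independently selects at most one incoming edge, choosing $(u,v)$ with probability $w_{u,v}$, and is influenced one step after the tail of that edge adopts. This view remains valid when adoption depends on time. Indeed, let $D_t$ be the set of adopters after step $t$. In both views, given the history, each uninfluenced $v$ is influenced at step $t+1$ independently with probability
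\[
\sum_{u\in D_t\setminus D_{t-1}}w_{u,v}\Big/\Big(1-\sum_{u\in D_{t-1}}w_{u,v}\Big).
\]
A route $Q$ is live with probability $w(Q)$, and the live routes form a forest rooted at $S$. In particular, $a(u)\le1$ is the probability that $u$ belongs to this forest.

\begin{lemma}\label{lem:basic}
Quoting $1/2$ on $B$ and $0$ elsewhere earns at least $\lambda/4$ times the weight of the cut of $B$. Moreover,
\[
\frac{\lambda\Gamma}{4}\le\Post(S)\le\frac{\Gamma}{\lambda},\qquad
\Sched(S)\le\frac{\Lambda}{\lambda},\qquad
\Plan(S)\le\E\max_\D\sum_u\varphi_u\,ap_\D(u),
\]
where $\D$ ranges over the prefix-closed families of routes.
\end{lemma}

\begin{proof}
Under the stated prices, the last user of a live route in the cut is influenced. She pays $1/2$ with probability at least $\lambda/2$. This proves the first claim and the lower bound on $\Post(S)$.

Under a schedule, the offer that a user receives is independent of her valuation. An offer at price $p$ earns at most $p\le F_u(p)/\lambda$. So revenue is at most $1/\lambda$ times the expected number of refusals. Given the valuations, that number is the weight of the routes on which the last user refuses and all earlier users accept. These routes form a prefix-free family. For a price vector they form the cut of $\{u:v_u<p_u\}$.

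Finally, given $O$, the routes $(u_0,\dots,u_r)$ with $(u_i,i)\in O$ for all $i$ form a prefix-closed family $\D$, and $u$ adopts with probability $ap_\D(u)$. Myerson's bound gives the last inequality.
\end{proof}

\section{Directed Networks}\label{sec:directed}

All our examples have one seed. Taking $k$ disjoint copies and adding isolated users gives the lower bounds of Table~\ref{tab:results} for general $n$ and $k$.

\subsection{Two Special Cases}

\begin{theorem}[The gain from bids]\label{thm:path}
On the path $u_1\to\dots\to u_n$ with unit weights and uniform valuations, $\Plan(\{u_1\})=\Omega(\sqrt n)$, whereas $\Sched(S)\le|S|$ for every seed set $S$.
\end{theorem}

\begin{proof}
The routes from one seed are prefixes of one another. So $\Lambda=|S|$, and Lemma~\ref{lem:basic} gives the second claim.

Given reports $b_1,\dots,b_n$, sell to $u_1,\dots,u_m$, where $m\in\{0,\dots,n\}$ is the largest maximizer of $\sum_{i\le m}(2b_i-1)$. Raising $b_i$ raises all sums with $m\ge i$ equally, so the allocation is monotone. Since $\varphi_u=2v_u-1$, the revenue is
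\[
\E\max_m\sum_{i\le m}\varphi_{u_i}\ \ge\ \E\max\Big\{0,\sum_{i\le n}\varphi_{u_i}\Big\}=\Omega(\sqrt n)
\]
by the central limit theorem.
\end{proof}

Next, suppose that the company may choose each price after seeing the cascade so far. It earns at most $n$, while $\Post(S)\ge\lambda k/4$. This trivial bound has the right order.

\begin{theorem}[The gain from feedback]\label{thm:feedback}
For every $m$ there is an acyclic network with $3m+1$ users, one seed and uniform valuations on which $\Post(S)\le2$, while prices that react to the cascade earn $m/8$.
\end{theorem}

\begin{proof}
Seed $c_0$. For $1\le j\le m$, add edges $(c_{j-1},x_j)$ and $(x_j,y_j)$ of weight $1$, and edges $(c_{j-1},c_j)$ and $(y_j,c_j)$ of weight $1/2$. When $y_j$ is influenced, quote her $1/2$ if $c_j$ has already adopted. Make all other offers free. Then every $c_j$ adopts, and each $y_j$ pays $1/2$ with probability $1/4$.

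We show by backward induction that, with $c_j$ as the seed, the cut of any $B$ has weight at most $2$. This is clear for $c_m$. From $c_{j-1}$ the weight is $1$ if $c_{j-1}\in B$. Otherwise it is at most $2$ if $B$ misses $\{x_j,y_j\}$, and at most $1+\frac12\cdot2$ if it does not. So $\Gamma\le2$.
\end{proof}

\subsection{Price Schedules in the General Case}

A schedule can treat two routes to the same user differently, and a price vector cannot. The next lemma limits this advantage.

\begin{lemma}\label{lem:loop}
Let $\alpha\in(0,1]$, and let $\A$ be a prefix-free family of routes, all ending at users $u$ with $a(u)\ge\alpha$. Then $w(\A)\le4(1+\ln(1/\alpha))\,\Gamma$.
\end{lemma}

\begin{proof}
Put $L=1+\ln(1/\alpha)$. Let $z(u)$ be the weight of the routes in $\A$ that end at $u$, and let $g(u,b)$ be the weight of all simple paths from $u$ to $b$. We first show that
\begin{equation}\label{eq:loop}
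\sum_uz(u)\,g(u,b)\le L\,a(b)\qquad\text{whenever }a(b)\ge\alpha.
\end{equation}
For a route $Q$ to $b$ and a node $x$ on it, a \emph{loop at $x$} is a closed walk of positive length that visits $x$ only at its two ends and avoids the nodes preceding $x$ on $Q$. Let $\ell(Q,x)$ be the weight of these loops, and let $\ell(Q)=\sum_{x\in Q}\ell(Q,x)$.

The left side of~\eqref{eq:loop} is the weight of the walks $Q_1Q_2$, where $Q_1\in\A$ and $Q_2$ is a simple path from the end of $Q_1$ to $b$. No walk is counted twice, since $\A$ is prefix-free. Let $x$ be the first node of $Q_1$ that lies on $Q_2$. Following $Q_1$ up to $x$ and $Q_2$ from $x$ gives a route $Q$. The walk $Q_1Q_2$ is either $Q$ itself or $Q$ with one loop inserted at $x$. So the left side is at most $\sum_Qw(Q)(1+\ell(Q))$, summed over the routes to $b$.

Now insert an arbitrary finite sequence of loops at every node of every such $Q$. The resulting walks are all different, since the route and its loops can be recovered by cutting at the last visit to the first node and repeating. Read backwards, these walks are disjoint outcomes of the Markov chain that starts at $b$, moves from $v$ to $u$ with probability $w_{u,v}$, and stops at $S$. Therefore
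\[
1\ \ge\ \sum_Qw(Q)\prod_{x\in Q}\sum_{r\ge0}\ell(Q,x)^r\ \ge\ \sum_Qw(Q)\,e^{\ell(Q)}.
\]
Since $\sum_Qw(Q)=a(b)$, Jensen's inequality gives $\sum_Qw(Q)\ell(Q)\le a(b)\ln(1/a(b))$. This proves~\eqref{eq:loop}.

Put each $u$ with $z(u)>0$ into $B$ independently with probability $q_u=z(u)/(2La(u))\le1/2$, and set $q_u=0$ for all other users. The routes to $b$ through $u$ have weight at most $a(u)g(u,b)$. Given $b\in B$, the routes in the cut of $B$ that end at $b$ thus have expected weight at least
\[
a(b)-\sum_{u\ne b}q_u\,a(u)\,g(u,b)\ \ge\ a(b)/2.
\]
Hence $\Gamma\ge\sum_bq_b\,a(b)/2=w(\A)/(4L)$.
\end{proof}

\begin{theorem}\label{thm:sched}
On every network, $\Sched(S)\le4\lambda^{-2}\,(5+4\ln(n/k))\,\Post(S)$.
\end{theorem}

\begin{proof}
The routes that end at users with $a(u)<k/n$ have total weight at most $k\le\Gamma$. Applying Lemma~\ref{lem:loop} to the other routes of a prefix-free family gives $\Lambda\le(5+4\ln(n/k))\Gamma$. Now use Lemma~\ref{lem:basic}.
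\end{proof}

Theorem~\ref{thm:tree} below shows that the logarithm is necessary.

\subsection{Planned Campaigns in the General Case}

Up to a constant factor, no network is worse than a union of paths.

\begin{theorem}\label{thm:plan}
On every network, $\Plan(S)\le C\lambda^{-2}\sqrt{n/k}\;\Post(S)$.
\end{theorem}

\begin{proof}
Let $\xi_u=\lambda\varphi_u\in[-1,1]$. Fix $j\ge1$ and $\beta>0$, and let $U=\{u:2^{-j}<a(u)\le2^{1-j}\}$. We bound the contribution of $U$ to the last expression in Lemma~\ref{lem:basic}.

Draw the live forest, independently of $\xi$, and list its users from $U$ in depth-first preorder as $u_1,\dots,u_m$. Then $\E m\le2^{1-j}n$. Starting from $Z_0=0$, define
\[
y_i=Z_{i-1}-\xi_{u_i},\qquad Z_i=\min\{\beta,\max\{0,y_i\}\},\qquad o_i=\max\{0,y_i-\beta\}.
\]
We have $y_i^2\ge Z_i^2+2\beta o_i$. Given the forest, we also have $\E y_i^2\le\E Z_{i-1}^2+1$. Summing over $i$ and averaging over the forest gives $\E\sum_io_i\le2^{-j}n/\beta$. Also $-\xi_{u_i}\le Z_i-Z_{i-1}+o_i$, so every interval $T$ of indices satisfies
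\begin{equation}\label{eq:interval}
-\sum_{i\in T}\xi_{u_i}\le\beta+\sum_{i\in T}o_i.
\end{equation}

Let $\D$ be prefix-closed. Let $\A$ consist of the routes that end in $U$, lie outside $\D$, and have no proper prefix with both properties. This family is prefix-free, so $w(\A)\le4(1+j)\Gamma$ by Lemma~\ref{lem:loop}. The listed users whose live route lies outside $\D$ form disjoint intervals, one for each live route of $\A$. We apply~\eqref{eq:interval} to these intervals and average over the forest, with $\xi$ fixed:
\[
\sum_{u\in U}\xi_u\,ap_\D(u)\ \le\ \sum_{u\in U}\xi_u\,a(u)+4\beta(1+j)\Gamma+\E\Big[\sum_io_i\,\Big|\,\xi\Big].
\]
The right side does not depend on $\D$. Its expectation is at most $4\beta(1+j)\Gamma+2^{-j}n/\beta$, which equals $4\sqrt{(1+j)2^{-j}n\Gamma}$ for the best $\beta$. Summing over $j$ gives $\Plan(S)\le C\lambda^{-1}\sqrt{n\Gamma}$. The theorem follows from $k\le\Gamma\le4\Post(S)/\lambda$.
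\end{proof}

\section{Reciprocal Networks}\label{sec:recip}

\begin{definition}[Reciprocal network]
A network is reciprocal if $w_{u,v}=A_{u,v}/N_v$, where $A_{u,v}=A_{v,u}\ge0$, and each $N_v$ is positive and at least $\sum_uA_{u,v}$. We call $N_v$ the \emph{activity} of $v$. With $N_{\min}$ the smallest activity, the \emph{activity ratio} is $\rho=\max_vN_v/N_{\min}$. The \emph{activity classes} are the sets $\{v:2^j\le N_v/N_{\min}<2^{j+1}\}$ for $j=0,\dots,\lfloor\log_2\rho\rfloor$.
\end{definition}

Sec.~\ref{sec:tree} constructs a reciprocal network with a gap of $\Omega(\log\rho)$. Sec.~\ref{sec:walk} proves a theorem on reversible walks, from which Sec.~\ref{sec:main} derives the matching upper bound.

\subsection{A Special Case: A Tree of Four-Cycles}\label{sec:tree}

A user who is reached late may have nobody left to influence. A schedule can then charge her without slowing the cascade. The following network offers this opportunity at every level.

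\begin{theorem}\label{thm:tree}
For every integer $L\ge1$ there is a reciprocal network with integer counts, uniform valuations, $n=4^{L+1}-3$ and $\rho=2\cdot4^L$ on which a schedule earns $L/8$ from one seed, whereas $\Post(S)\le6|S|$ for every seed set $S$.
\end{theorem}

\begin{proof}
Take a complete $4$-ary tree of depth $L$ and call its nodes \emph{hubs}. Replace the edge from a hub $c$ of depth $j-1$ to its child $c'$ by two \emph{middle users} of level $j$, each joined to both $c$ and $c'$ with count $4^{L-j}$. These middle users have activity $2\cdot4^{L-j}$, and a hub of depth $j$ has activity $4^{L-j+1}$. The resulting weights are $1/2$ from a hub to an adjacent middle user, $1/4$ from a middle user to her lower hub, and $1/16$ from her to her upper hub.

Seed the root. Quote $1/2$ to a middle user of level $j$ if she is influenced after time $2j-1$, and make all other offers free. A hub of depth $j$ then adopts with probability $4^{-j}$, at time $2j$. A middle user $x$ of level $j$ is charged when her live route ends with $c,y,c',x$, where $y$ is the other middle user of her cycle. This has probability $4^{1-j}/16$. Level $j$ has $2\cdot4^j$ middle users and each such offer earns $1/4$. So every level yields $1/8$.

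Now fix $B\subseteq V$. We claim that, with a hub $c$ as the only seed, the routes in the cut of $B$ that stay in the subtree of $c$ have weight at most $9/2$. This is clear if $c$ is a leaf or $c\in B$. Otherwise consider one of the four cycles below $c$. By induction, the routes that enter it contribute at most
\[
\tfrac14\cdot\tfrac92,\qquad \tfrac12+\tfrac1{16}+\tfrac18\cdot\tfrac92,\qquad\text{or}\qquad1,
\]
according as $B$ contains zero, one or two of its middle users. Each value is at most $9/8$, which proves the claim.

A general route from a hub first climbs $i\ge0$ levels, and these climbs have weight at most $16^{-i}$. It then stays in the subtree of the hub it has reached, or ends at one of the two middle users just above that hub. So the whole cut has weight at most $\sum_i16^{-i}(9/2+1)<6$. From a middle user, the cut has weight at most $\max\{1,6(1/4+1/16)\}<6$. A route for $S$ is also a route when its first node is the only seed. Hence $\Gamma\le6|S|$, and Lemma~\ref{lem:basic} applies.
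\end{proof}

\subsection{Reversible Walks in a Random Scenery}\label{sec:walk}

Let $U$ be a finite set, and let $K$ be a nonnegative matrix on $U$ with row sums less than $1$. Assume that $d(x)K(x,y)=d(y)K(y,x)$ for some $d\colon U\to[1,2]$. For a row vector $\nu\ge0$, define
\[
\bar\mu(y)=\sum\nu(x_0)K(x_0,x_1)\cdots K(x_{r-1},x_r),
\]
where the sum is over all $r\ge0$ and all sequences of \emph{distinct} states with $x_r=y$. Let $\mathcal M$ be the set of vectors $\mu$ that satisfy, entrywise,
\[
0\le\mu\le\bar\mu\qquad\text{and}\qquad\mu\le\nu+\mu K.
\]
Let $\xi_x$, $x\in U$, be independent mean-zero variables in $[-1,1]$. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm.

\begin{theorem}\label{thm:walk}
Under these assumptions, $\E\max_{\mu\in\mathcal M}\ip{\mu}{\xi}\le C\|\nu\|_1$.
\end{theorem}

To interpret this, consider a gambler who sees all of $\xi$, follows the walk with transition matrix $K$ from the initial distribution $\nu$, and collects $\xi_x$ at each state. She may stop at will, but must stop before any state repeats. Her occupation measure lies in $\mathcal M$. So her expected gain is bounded by a constant, however long the walk is.

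The proof replaces the ban on repetitions by memoryless killing. We choose the killing probability at each state to equal the expected number of returns to that state under the killing itself.

\paragraph{The Killed Walk.}
For $s\in[0,1]^U$, put
\[
P(x,y)=s(x)K(x,y)s(y),\qquad R=\sum_{i\ge0}P^i,\qquad H=\sum_{i\ge1}P^i.
\]
The map $s\mapsto(\max\{0,1-H(x,x)\})_{x\in U}$ is continuous on $[0,1]^U$, so it has a fixed point by Brouwer's theorem. Fix such an $s$. No entry $s(x)$ is zero, since that would give $H(x,x)=0$ and hence $s(x)=1$. Therefore
\begin{equation}\label{eq:kappa}
\kappa(x):=1-s(x)=H(x,x),\qquad\text{and}\qquad R\kappa\le R(I-P)\mathbf 1=\mathbf 1.
\end{equation}
The matrix $P$ is also reversible with respect to $d$. Let $X_0,X_1,\dots$ be the walk with transition matrix $P$. With the remaining probability it moves to an absorbing state $\partial$, which it reaches in finite expected time. We write $\E_x$ for expectation over this walk started at $x$. Let $h_x=H(x,\cdot)$ and $h_\partial=0$.

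\begin{lemma}\label{lem:bubble}
Let $B\subseteq U$, let $\tau$ be the first time at which the walk is outside $B$, and let $m_x=\E_x\sum_{i<\tau}P(X_i,\cdot)$. Then $\|m_x\|^2\le4\,\E_x\sum_{i<\tau}\kappa(X_i)$. In particular, $\|h_x\|\le2$.
\end{lemma}

\begin{proof}
We have $0\le m_x\le h_x$, and $m_x=0$ for $x\notin B$. For $x\in B$, we have $m_x-P(x,\cdot)=\sum_yP(x,y)m_y$. By convexity,
\[
\|m_x\|^2\le\|m_x-P(x,\cdot)\|^2+2\ip{m_x}{P(x,\cdot)}\le\sum_yP(x,y)\|m_y\|^2+2\ip{h_x}{P(x,\cdot)}.
\]
Reversibility gives $P(x,y)\le2P(y,x)$, so the last term is at most $4(HP)(x,x)\le4\kappa(x)$. Iterating the inequality proves the first claim. For $B=U$ we have $m_x=h_x$, and the second claim follows from~\eqref{eq:kappa}.
\end{proof}

The next lemma says that a walk accumulates only a constant amount of killing before it meets itself.

\begin{lemma}\label{lem:clock}
$\ip{\bar\mu}{\kappa}\le28\,\|\nu\|_1$.
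\end{lemma}

\begin{proof}
We first show that, for every $x\in U$ and every vector $\gamma\ge0$,
\begin{equation}\label{eq:hardy}
\sum_y\gamma(y)H(x,y)H(y,x)\le\|R\gamma\|_\infty\,\kappa(x).
\end{equation}
The matrix $R=(I-P)^{-1}$ is self-adjoint and positive definite for the inner product weighted by $d$. The nonnegative matrix $R\,\diag(\gamma)$ has spectral radius at most its largest row sum, which is $\|R\gamma\|_\infty$. It is similar to the self-adjoint matrix $R^{1/2}\diag(\gamma)R^{1/2}$. Hence every vector $\psi$ satisfies
\[
\sum_yd(y)\gamma(y)\psi(y)^2\le\|R\gamma\|_\infty\sum_yd(y)\,\psi(y)\,((I-P)\psi)(y).
\]
Take $\psi=H(\cdot,x)$, so that $(I-P)\psi=P(\cdot,x)$. Using $d(y)H(y,x)=d(x)H(x,y)$ on both sides, together with $(HP)(x,x)\le\kappa(x)$, gives~\eqref{eq:hardy}.

Start the killed walk at $v$, and let $\chi$ count the pairs $i<j$ with $X_i=X_j\ne\partial$. Then $\E_v\chi=(R\kappa)(v)$. Further, $\chi^2$ is at most twice the number of choices of two such pairs $(i,j)$ and $(i',j')$ with $i\le i'$. Write $x=X_i$ and $y=X_{i'}$. By the Markov property, the expected number of choices is $\sum_xR(v,x)$ times the sum of the following three terms.

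Case $(i)$: $i<j\le i'<j'$. The term is $\kappa(x)\sum_yR(x,y)\kappa(y)\le\kappa(x)$.

Case $(ii)$: $i\le i'<j'\le j$. The term is $\sum_yR(x,y)\kappa(y)R(y,x)$. The summand $y=x$ is $(1+\kappa(x))^2\kappa(x)\le4\kappa(x)$. The others total at most $\kappa(x)$, by~\eqref{eq:hardy} with $\gamma=\kappa$.

Case $(iii)$: $i\le i'<j<j'$. The term is $\sum_yR(x,y)H(y,x)H(x,y)$. The summand $y=x$ is at most $2\kappa(x)$. For the others, use~\eqref{eq:hardy} with $\gamma=h_x$. Lemma~\ref{lem:bubble} gives $(R\gamma)(z)=h_x(z)+\ip{h_z}{h_x}\le6$, so they total at most $6\kappa(x)$.

The three terms sum to at most $14\kappa(x)$. Thus $\E_v\chi^2\le28\,\E_v\chi$, and the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:second}
(R\kappa)(v)=\E_v\chi\le28\,{\Pr}_v[\chi\ge1].
\end{equation}

Now run the walk with transition matrix $K$ from any state, and let $\zeta$ be the first time at which it repeats a state or is absorbed. Break each step from $x$ to $y$ independently with probability $1-s(x)s(y)$. This splits the trajectory into pieces. Given the history up to its first state, each piece is distributed as the killed walk from that state. By~\eqref{eq:second}, the expected sum of $\kappa$ over a piece is at most $28$ times the probability that the piece itself repeats a state. Whether a piece starts before $\zeta$ is known when it starts. Among the pieces that do, only the last can itself repeat a state. So the expected sum of $\kappa$ over the states visited before $\zeta$ is at most $28$. Weighting the initial states by $\nu$ proves the lemma.
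\end{proof}

Lemma~\ref{lem:bubble} bounds the variance of each $\ip{h_x}{\xi}$. We also need to control their maximum along the walk.

\begin{lemma}\label{lem:chain}
For every $x\in U$, $\E_\xi\E_x\max_{i\ge0}\ip{h_{X_i}}{-\xi}\le C$.
\end{lemma}

\begin{proof}
Let $T=\{h_{X_i}:i\ge0\}$, a finite set that contains $0$. Let $\mathcal N(\epsilon)$ be the least number of closed balls of radius $\epsilon$, centered in $T$, that cover $T$. For a fixed trajectory, Dudley's bound~\cite[Theorem 8.1.3]{vershynin18} states that
\[
\E_\xi\max_{h\in T}\ip{h}{-\xi}\le C\int_0^\infty\sqrt{\ln\mathcal N(\epsilon)}\,\mathrm d\epsilon.
\]
By Lemma~\ref{lem:bubble}, $\mathcal N(\epsilon)=1$ for $\epsilon\ge2$.

Fix $\epsilon>0$. Let $\tau_0=0$ and $g_j=h_{X_{\tau_j}}$, where $\tau_{j+1}$ is the first time $i>\tau_j$ at which $X_i=\partial$ or $\|h_{X_i}-g_j\|>\epsilon$. Stop at the index $J\ge1$ with $X_{\tau_J}=\partial$. Then $\mathcal N(\epsilon)\le J+1$.

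For $j<J$, let $\E^j$ denote expectation given the walk up to time $\tau_j$. Let $m_j$ be the vector of Lemma~\ref{lem:bubble} for the initial state $X_{\tau_j}$ and the set $B=\{y\in U:\|h_y-g_j\|\le\epsilon\}$. The strong Markov property gives $\E^jg_{j+1}=g_j-m_j$. Hence
\[
\E^j\|g_{j+1}-g_j\|^2=\E^j\|g_{j+1}\|^2-\|g_j\|^2+2\ip{g_j}{m_j}.
\]
Sum over $j<J$ and take expectations. Every increment but the last has norm greater than $\epsilon$. The squared norms on the right telescope to $-\|g_0\|^2\le0$. Moreover $\|g_j\|\le2$, and $\E_x\sum_{j<J}\|m_j\|^2\le4(R\kappa)(x)\le4$ by Lemma~\ref{lem:bubble}. By Cauchy--Schwarz,
\[
\epsilon^2(\E_xJ-1)\ \le\ 4\,\E_x\sum_{j<J}\|m_j\|\ \le\ 8\sqrt{\E_xJ}.
\]
Since $\E_xJ\ge1$, it follows that $\sqrt{\E_xJ}\le1+8/\epsilon^2$. The function $\sqrt{\ln t}$ is concave for $t\ge1$. So the expectation of Dudley's integral is at most $\int_0^2\sqrt{\ln(1+(1+8/\epsilon^2)^2)}\,\mathrm d\epsilon$, which is finite.
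\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:walk}]
Let $\mu\in\mathcal M$, and write products of vectors entrywise. Since $s+\kappa=\mathbf 1$,
\[
\mu\le\kappa\mu+\nu+s\,(\mu K)\le\kappa\mu+\nu+(\kappa\mu)K+\mu P.
\]
So $\mu-\mu P\le\nu':=\nu+\kappa\bar\mu+(\kappa\bar\mu)K$. The vector $\nu'$ depends on neither $\mu$ nor $\xi$, and $\|\nu'\|_1\le57\|\nu\|_1$ by Lemma~\ref{lem:clock}.

Let $Y=R\xi$, with $Y(\partial)=0$, and let $M(x)=\E_x\max_{i\ge0}(-Y(X_i))$. Then $M\ge-Y$ and $M\ge PM$. Thus $\Psi=Y+M$ satisfies $\Psi\ge0$ and $(I-P)\Psi\ge\xi$. For every $\mu\in\mathcal M$ we obtain
\[
\ip{\mu}{\xi}\le\ip{\mu}{(I-P)\Psi}=\ip{\mu-\mu P}{\Psi}\le\ip{\nu'}{\Psi}.
\]
Finally, $\E_\xi Y=0$ and $-Y(y)\le1+\ip{h_y}{-\xi}$ for all $y$. Lemma~\ref{lem:chain} therefore gives $\E_\xi\Psi(x)\le1+C$ for all $x$, and the theorem follows.
\end{proof}

\subsection{The General Case}\label{sec:main}

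For an activity class $U$, let $\p^U$ be the price vector that is $1/2$ on $U$ and $0$ elsewhere.

\begin{theorem}[Main theorem]\label{thm:main}
On every reciprocal network and for every seed set $S$,
\[
\Plan(S)\le C\lambda^{-2}(1+\log_2\rho)\,\Post(S).
\]
The same bound holds with $\Post(S)$ replaced by the expected revenue of $\p^U$ for a uniformly random activity class $U$.
\end{theorem}

\begin{proof}
Fix a class $U$. For $u\in U$, let $e(u)$ be the weight of the routes in the cut of $U$ that end at $u$. There are at most $1+\log_2\rho$ classes, so by Lemma~\ref{lem:basic} it suffices to prove
\begin{equation}\label{eq:class}
\E\max_\D\sum_{u\in U}\varphi_u\,ap_\D(u)\le\frac C\lambda\sum_{u\in U}e(u).
\end{equation}
Both sides are continuous in the weights. By multiplying all activities by $1+\eta$ and letting $\eta\downarrow0$, we may assume that the matrix $W(u,v)=A_{u,v}/N_u$ has row sums less than $1$. This matrix is defined on all of $V$, including the seeds.

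Let $d(u)=N_u/D\in[1,2)$, where $D$ is the lower end of the activity range of $U$. For $x,y\in U$, let $K(x,y)$ be the probability that the walk with transition matrix $W$, started at $x$, makes its next visit to $U$ at $y$. The row sums of $K$ are less than $1$, and reversing walks shows that $d(x)K(x,y)=d(y)K(y,x)$. The influence weight of a path from $x$ to $y$ is $N_x/N_y$ times its probability under $W$. Hence the paths of positive length from $x$ to $y$ with no interior node in $U$ have weight at most $d(x)K(x,y)/d(y)$.

Put $\nu(u)=d(u)e(u)$ and $\mu(u)=d(u)\,ap_\D(u)$ for $u\in U$. We check that $\mu\in\mathcal M$. A route in $\D$ that ends at $y\in U$ either belongs to the cut of $U$, or extends a route in $\D$ that ends at its previous node in $U$. This gives $\mu\le\nu+\mu K$. Splitting a route at all its nodes in $U$, which are distinct, gives $\mu\le\bar\mu$.

Now apply Theorem~\ref{thm:walk} with $\xi_u=\lambda\varphi_u/d(u)$. Since $\ip{\mu}{\xi}=\lambda\sum_{u\in U}\varphi_u\,ap_\D(u)$ and $\|\nu\|_1\le2\sum_{u\in U}e(u)$, we obtain~\eqref{eq:class}.
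\end{proof}

By Theorem~\ref{thm:tree}, the dependence on $\rho$ is optimal. For an undirected graph without isolated users and with weights $w_{u,v}=1/\deg(v)$, the ratio $\rho$ is the largest degree divided by the smallest. If $\rho<2$, there is one class and every user is quoted $1/2$. Under uniform valuations these are the prices of the \textsf{All-OMP} baseline of~\cite{lu12}. On such networks, that baseline earns a constant fraction of the revenue of every planned campaign with the same seeds.

\section{Conclusions and Discussions}\label{sec:discuss}

For valuation densities bounded below, we have found the worst-case order of the revenue that fixed prices lose against planned campaigns with the same seeds. It is $\sqrt{n/k}$ on directed networks and $1+\log\rho$ on reciprocal ones.

These bounds translate to profit as follows. If a planned campaign earns revenue $r$ from $S$, then the optimum of \promax{} is at least $r/g-c_a|S|$, where $g$ is the factor of Theorem~\ref{thm:plan} or, on a reciprocal network, of Theorem~\ref{thm:main}. Conversely, a better choice of seeds does not remove the gaps. In Theorems~\ref{thm:path} and~\ref{thm:tree}, scale the valuations to $[0,1/12]$ and set $c_a=1/2$. Then no seed set and price vector have positive profit, while planned campaigns have profit $\Omega(\sqrt n)$ and $\Omega(\log n)$, respectively, for large $n$.

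Several questions remain open. First, Theorem~\ref{thm:tree} uses unequal counts, and we do not know whether the logarithm in Theorem~\ref{thm:main} is tight for inverse-degree weights. Second, that example uses time, and for campaigns that use only bids our bounds do not match. On a path of $L$ users with $A_{u_i,u_{i+1}}=L^{L-i}$, $N_v=\sum_uA_{u,v}$ and seed $u_1$, we have $a(u_i)\ge1/e$, $\Gamma=1$ and $\rho\le L^L$. The campaign of Theorem~\ref{thm:path}, with its $i$-th term weighted by $a(u_i)$, then gains a factor $\Omega(\sqrt L)$. This places the worst-case gain between $\Omega(\sqrt{\log\rho/\log\log\rho})$ and $O(\log\rho)$. Finally, our benchmark fixes the seeds before the bids arrive. It would be interesting to let the bids choose the seeds as well.

\end{document}
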